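\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Online Box Packing with Size Estimates:\\ A Sharp Threshold between Optimal and Exponential Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that you have to load a shipment of boxes into containers. The shipping list gives the measurements of every box up to a small tolerance, but you learn the exact ones only when the box is in front of you. You may not turn it, and once you put it down, it stays where it is. How much can the tolerance cost you?

Gehnen and Usdenski introduced this model for one-dimensional bin packing and asked what happens in more dimensions. We study $d$-dimensional boxes whose sides are announced from a set $\Sigma$ and may deviate by a relative error $\delta$.

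We prove three results. First, every $\Sigma$ has an explicit threshold $\delta^*(\Sigma)$. Below it, an online algorithm with unrestricted running time packs optimally in every dimension. Above it, the best competitive ratio is $2^{\Theta(d)}$. Second, if every box is announced as a cube of side $\frac12$, the ratio is $\Omega(1.433^d/d^2)$ for every $\delta>0$, while $1.5^d$ is achievable for $\delta<\frac13$. Third, for $\Sigma=\{s,1-s\}$ with $s<\frac14$ and all sufficiently small $\delta>0$, we determine the exact base of the exponential. It is attained by an algorithm that never reads the estimates. All lower bounds hold for randomized algorithms, even with a sublinear number of advice bits.
\end{abstract}

\section{Introduction}

An online packing algorithm has to place each item before it sees the next one. Its quality is measured by the \emph{competitive ratio}, which compares the number of bins it uses with the number used by an optimal offline packing. In the classical setting the algorithm knows nothing about the future. Lower bounds typically exploit this by ending the input early or by continuing with items of a very different size.

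Gehnen and Usdenski~\cite{GU} proposed a model that restricts such surprises. An estimate of every item is announced in advance, and the actual size may differ from it by a relative error of at most $\delta$. In one dimension they show that deterministic algorithms cannot beat $\frac43$ for any $\delta>0$, using only items announced as $\frac12$. They also achieve $\frac32$ for $\delta\le\frac1{35}$. They ask how the ratio depends on $\delta$, and whether estimates are beneficial in more dimensions.

In this article we study these questions for $d$-dimensional boxes, which may neither be rotated nor be moved after their placement. Without estimates, a ratio of $1.692^d$ is achievable~\cite{CV,ES}. With exact estimates, the ratio is $1$. One might hope that almost exact estimates at least remove the exponential dependence on $d$. We determine when they do.

Let $\Sigma\subseteq(0,1]$ be the set of lengths that may be announced, and put
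\begin{equation}\label{eq:threshold}
\delta^*(\Sigma)=\inf\left\{\Bigl|1-\frac{1}{s_1+\dots+s_r}\Bigr| \;:\; r\ge2,\ s_1,\dots,s_r\in\Sigma\right\}.
\end{equation}
This is the error at which the estimates stop telling us whether a row of boxes fits into a bin. For example, $\delta^*(\{0.3\})=\frac19$ and $\delta^*(\{\frac12\})=0$. Our results are the following.
\begin{itemize}
\item For $\delta<\delta^*(\Sigma)$, a simple algorithm with unrestricted running time packs optimally in every dimension (Theorem~\ref{th:plan}). For $\delta>\delta^*(\Sigma)$, there is a $\beta>1$ such that every algorithm has ratio at least $\beta^d$ for all large $d$ (Theorem~\ref{th:threshold}). If $\Sigma$ is finite, $\beta$ does not depend on $\delta$, so the base jumps at the threshold.
\item If all boxes are announced as cubes of side $\frac12$, then for every $\delta>0$ the ratio is at least $(1+\frac{\sqrt3}{4})^d/(6(d+1)^2)$, where $1+\frac{\sqrt3}{4}>1.433$ (Theorem~\ref{th:half}). For $\delta<\frac13$, a ratio of $1.5^d$ is achievable on these instances (Theorem~\ref{th:gridhalf}).
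\item If $\Sigma=\{s,1-s\}$ with $s<\frac14$, and $\delta>0$ is small enough in terms of $s$, the best ratio is $(1+\frac1k)^d$ up to a factor $O(d^2\log k)$, where $k=\lceil 1/s\rceil-1$ (Theorem~\ref{th:tight}).
\end{itemize}
The lower bounds hold for randomized algorithms that also receive $o(n)$ bits of advice on a list of $n$ boxes. They concern high dimensions and do not narrow the gap for $d=1$.

The rest of this section reviews earlier work and defines the model. Section~2 develops a general lower bound and applies it first to cubes of side $\frac12$ and then to an arbitrary $\Sigma$. Section~3 contains the algorithm for errors below the threshold. Section~4 treats boxes with only short and long sides, where we obtain matching bases. We close with open questions.

\subsection{Related Work}

The optimal ratio for classical online bin packing is at least $1.54278$~\cite{BBDEL21} and at most $1.57829$~\cite{BBDEL18}. A recent preprint slightly lowers the upper bound~\cite{Martin}. These algorithms descend from the \textsc{Harmonic} algorithm of Lee and Lee~\cite{LL}, whose ratio approaches $T_\infty\approx1.691$.

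Online packing of boxes was studied by Coppersmith and Raghavan~\cite{CR}. Csirik and van Vliet~\cite{CV} obtained ratios arbitrarily close to $T_\infty^d$. Epstein and van Stee~\cite{ES} achieved the same with a bounded number of open bins, which is optimal under that restriction. Without such a restriction, the published lower bounds that we know of are small constants, such as $1.91$ for rectangles~\cite{Epstein}; see also~\cite{BHSVW} and the survey~\cite{CKPT}. They rely on the algorithm not knowing whether further items will arrive. Our lower bounds do not, and they remain valid when the estimates are withheld.

Several ingredients of our proofs come from earlier work. Sizes chosen from nested intervals were used by Babel et al.~\cite{BCKK}, by Balogh et al.~\cite{BBDEL20}, and by Gehnen and Usdenski~\cite{GU}. Revealing a hidden attribute right after the algorithm has moved is familiar from online graph coloring~\cite{HS}. Our bound on the contents of a bin uses tensor products of unit vectors, following Lov\'asz's bound on the Shannon capacity~\cite{Lovasz}. In his argument, the vectors of a feasible set are orthogonal. Ours need not be, and we control their inner products by the probability that one box blocks another. Finally, rescaling a packing along longest paths is the idea behind the conservative scales of Fekete and Schepers~\cite{FS}.

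\subsection{Online computation with additional information}

In the advice model, an oracle that knows the input passes some bits to the algorithm. For one-dimensional bin packing, Boyar et al.~\cite{BKLL} reach the ratio $\frac32$ with logarithmic advice, and Angelopoulos et al.~\cite{ADKRR} approach $1.47012$ with constant advice. Lower bounds for sublinear advice~\cite{BKLL,ADKRR,Mikkelsen} hide one bit per item in a binary search. We run one such search in each coordinate.

Estimates with a bounded error have also been considered for flow time scheduling~\cite{ALT} and for knapsack problems~\cite{GLR,BGLSS}. We are not aware of published work on box packing in this model.

\subsection{Preliminaries and Notation}

\begin{definition}[Box Packing]
A \emph{box} $a$ has side lengths $c_1(a),\dots,c_d(a)\in(0,1]$. A \emph{packing} of a list $L=a_1,\dots,a_n$ translates every box into a \emph{bin}, which is a copy of $[0,1]^d$, so that boxes in the same bin have disjoint interiors. The smallest possible number of bins is $\OPT(L)$.
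\end{definition}

Two intervals \emph{overlap} if their interiors intersect. Two boxes in the same bin therefore need a coordinate in which their projections do not overlap.

\begin{definition}[Online Box Packing with Estimates]
Fix $d$, a nonempty set $\Sigma\subseteq(0,1]$ and an accuracy $\delta\in(0,1]$. The algorithm first receives estimates $c'_i(a_t)\in\Sigma$ for all boxes and coordinates. The boxes are then revealed in order. Each must be given its final bin and position before the next one appears. An actual side length is \emph{admissible} for its estimate $s$, meaning that it is positive and lies in $[(1-\delta)s,\min\{(1+\delta)s,1\}]$.
\end{definition}

For $d=1$ and $\Sigma=(0,1]$, this is the model of~\cite{GU}. We write $A(L)$ for the number of bins used by an algorithm $A$.

\begin{definition}[Competitive Ratio]
An algorithm $A$ is \emph{$c$-competitive} if $\E[A(L)]\le c\cdot\OPT(L)+K$ for all estimates and all lists $L$ consistent with them. The expectation is over the random bits of $A$, and the constant $K$ may depend on $d$, $\Sigma$ and $\delta$.
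\end{definition}

Running time is not restricted. In every lower bound, an \emph{algorithm} may be randomized and may read at most $f(n)$ advice bits, where $f(n)=o(n)$ for fixed $d$, $\Sigma$ and $\delta$. The advice may depend on all actual sizes. The algorithms in our upper bounds are deterministic and use no advice. We abbreviate $[r]=\{1,\dots,r\}$.

\section{Lower Bounds}

Our instances are built from $r$ lengths that exactly fill a row. These lengths drift by tiny random steps, independently in each coordinate. A step is taken only after the current box has been placed, and it decides which later boxes can lie directly next to that box. An offline packing can group the boxes that are followed by the same steps. An online algorithm cannot, so every box it places blocks a random part of the surrounding space.

\subsection{A general lower bound}

A \emph{row} consists of estimates $s_1,\dots,s_r\in\Sigma$ with $r\ge2$, numbers $z_1,\dots,z_r$ with sum $1$, and an $\varepsilon>0$ such that all lengths in $[z_j-\varepsilon,z_j+\varepsilon]$ are admissible for $s_j$. The estimates need not be distinct. We call the indices $j\in[r]$ \emph{types}. For a \emph{drift} $g$ with $|g|<\varepsilon/r$, let
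\[
z_1(g)=z_1+(r-1)g,\qquad z_j(g)=z_j-g\quad(j\ge2).
\]
These lengths have sum $1$ and satisfy $|z_j(g)-z_j|<\varepsilon$. A \emph{placed side} is a triple $(j,g,X)$, where $j$ is a type, $g$ is a drift and $X\subseteq[0,1]$ is an interval of length $z_j(g)$.

Everything we need to know about a row is collected in a one-dimensional certificate.

\begin{definition}[Chart]\label{def:chart}
A \emph{chart} partitions the placed sides into a finite set $Q$ of \emph{states}, such that all members of a state $q$ have the same type $j(q)$. It also specifies weights $w_1,\dots,w_r>0$ and unit vectors $u$ and $v_q$, for $q\in Q$, in a real inner product space. We require that
\[
\langle v_q,u\rangle\ge\sqrt{w_{j(q)}}\qquad\text{and}\qquad\langle v_q,v_{q'}\rangle\ge0
\]
for all states, and that every ordered pair $(q,q')$ satisfies at least one of the following.
\begin{enumerate}
\item[(a)] $\langle v_q,v_{q'}\rangle=0$.
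\item[(b)] For all $(j,g,X)\in q$ and $(j',g',X')\in q'$, the intervals $X$ and $X'$ overlap.
\item[(c)] $\langle v_q,v_{q'}\rangle\le\frac12$, and there is a sign $\sigma(q,q')\in\{-1,1\}$ such that, for all $(j,g,X)\in q$ and $(j',g',X')\in q'$ with $\operatorname{sgn}(g'-g)=\sigma(q,q')$, the intervals $X$ and $X'$ overlap.
\end{enumerate}
The \emph{value} of the chart is $w_1+\dots+w_r$.
\end{definition}

\begin{theorem}\label{th:general}
If a row with $r$ types has a chart with state set $Q$ and value $\beta$, then no algorithm in dimension $d$ has a competitive ratio below
\[
\frac{\beta^d}{2(d+1)^{r-1}(1+2d\ln|Q|)}.
\]
\end{theorem}

To prove the theorem, we construct a random list. A \emph{pattern} is an element of $[r]^d$ and gives the type of each side of a box. There are $N=r^d$ patterns. For a large integer $m$, the list consists of $N$ consecutive blocks, each of which contains $m$ boxes of every pattern in a fixed order. Thus $n=mN^2$. A side of type $j$ is announced as $s_j$.

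Draw independent uniform signs $\omega_{t,i}\in\{-1,1\}$ for $t\in[n]$ and $i\in[d]$. We call $\omega_t$ the \emph{sign vector} of the box $a_t$. The drift of $a_t$ in coordinate $i$ is
\[
g_{t,i}=\frac{\varepsilon}{r}\sum_{\tau=1}^{t-1}2^{-\tau}\omega_{\tau,i}.
\]
If this side has type $j$, its actual length is $z_j(g_{t,i})$, which is admissible. The sizes of $a_1,\dots,a_t$ depend only on $\omega_1,\dots,\omega_{t-1}$. Moreover, each step is larger than all later steps together, so
\begin{equation}\label{eq:sign}
\operatorname{sgn}(g_{t',i}-g_{t,i})=\omega_{t,i}\qquad\text{for all }t<t'.
\end{equation}

We begin with the offline packing.

\begin{lemma}\label{lem:opt}
For all sufficiently large $m$, we have $\E[\OPT(L)]\le2Nm$.
\end{lemma}
\begin{proof}
Fix a sign vector $\omega$. In coordinate $i$, order the types as $1,\dots,r$ if $\omega_i=1$ and as $r,\dots,1$ otherwise. Let $\operatorname{rk}_\omega(\pi)\in[N]$ be the rank of a pattern $\pi$ in the resulting lexicographic order. We claim that boxes with sign vector $\omega$ fit into one bin if their ranks strictly increase in the order of arrival.

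Split such a set of boxes into $r$ groups according to the type in coordinate $1$. If $\omega_1=1$, the group of type $1$ arrives first. Otherwise it arrives last. In both cases, \eqref{eq:sign} shows that its drifts in coordinate $1$ are smaller than those of all other groups. Choose a drift $g$ that is at least every drift in the first group and at most every drift in the others. Since $z_1(\cdot)$ is increasing and the other $z_j(\cdot)$ are decreasing, every box in the group of type $j$ has length at most $z_j(g)$ in this coordinate. Cut the bin into slabs of widths $z_1(g),\dots,z_r(g)$, one for each group. Repeat the argument inside each slab with coordinate $2$, and so on. After $d$ rounds, every box has its own cell and fits into it. This proves the claim.

Now number the boxes that share a block, a pattern and a sign vector by $1,2,\dots$, and let $\mu$ be the largest number used. A box in block $b$ with pattern $\pi$, sign vector $\omega$ and number $\ell$ receives the label $(\omega,\,b-\operatorname{rk}_\omega(\pi),\,\ell)$. Boxes with the same label have distinct patterns and arrive in increasing order of rank. Hence $\OPT(L)\le2^d(2N-1)\mu$.

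The variable $\mu$ is the maximum of $2^dN^2$ binomial variables with mean $m2^{-d}$ and variance at most $m$. Bounding the largest squared deviation by the sum of all squared deviations gives $\E[\mu]\le m2^{-d}+\sqrt{2^dN^2m}$. For fixed $d$ and $r$, we obtain $\E[\OPT(L)]\le(2N-1)m+O(\sqrt m)$.
\end{proof}

We turn to the online packing. A placed box $a$ has a placed side in each coordinate, and therefore a \emph{state vector} $q(a)\in Q^d$. For $p,q\in Q^d$, let
\[
h(p,q)=\prod_{i=1}^d\langle v_{p_i},v_{q_i}\rangle\in[0,1].
\]
The \emph{risk} of a box $a$ is the sum of $h(q(a'),q(a))$ over all earlier boxes $a'$ in the same bin. For a used bin $B$, let $H_B$ be the largest risk of a box in $B$. The next lemma expresses that a position with a high risk is very unlikely to be still available.

\begin{lemma}\label{lem:risk}
Every algorithm $A$ that reads at most $f$ advice bits satisfies
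\[
\E\Bigl[\sum_{B\text{ used}}H_B\Bigr]\le d\ln|Q|\cdot\E[A(L)]+f\ln2.
\]
\end{lemma}
\begin{proof}
First let $A$ be deterministic and use no advice. Say that a box $a_t$ with state vector $p$ \emph{blocks} $q\in Q^d$ if, for every coordinate $i$, the pair $(p_i,q_i)$ satisfies (b), or it satisfies (c) and $\omega_{t,i}=\sigma(p_i,q_i)$. By~\eqref{eq:sign}, a later box with state vector $q$ would then overlap $a_t$ in every coordinate, so it cannot be in the same bin.

Condition on $\omega_1,\dots,\omega_{t-1}$. This fixes the bin of $a_t$ and its state vector $p$, while $\omega_t$ remains uniform. Then $a_t$ blocks $q$ with probability at least $h(p,q)$. This is trivial if some coordinate satisfies (a). Otherwise, a coordinate with (b) meets the blocking condition with probability $1$, and any other coordinate meets it with probability $\frac12$. These events are independent, and each probability is at least the corresponding inner product.

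Number the available bins from $1$ to $n$. For every bin $B$ and every $q\in Q^d$, we maintain a value $Z_{B,q}$, initially $1$. When $a_t$ is put into $B$, we update the values of this bin as follows.
\begin{itemize}
\item If $B$ now contains a box with state vector $q$, then $Z_{B,q}$ is unchanged.
\item Otherwise, $Z_{B,q}$ is set to $0$ if $a_t$ blocks $q$, and is multiplied by $e^{h(p,q)}$ if it does not.
\end{itemize}
Since $(1-h)e^h\le1$, no value increases in conditional expectation. Define
\[
Z=\prod_{B=1}^n\Bigl(|Q|^{-d}\sum_{q\in Q^d}Z_{B,q}\Bigr).
\]
Step $t$ changes only one factor. Both this factor and all previous values are determined by $\omega_1,\dots,\omega_{t-1}$. Hence $Z$ does not increase in conditional expectation either, and its final value satisfies $\E[Z]\le1$.

A state paired with itself has inner product $1$ and must satisfy (b). Boxes in one bin therefore have distinct state vectors. If $a$ lies in $B$, no earlier box of $B$ blocks $q(a)$. Consequently, the final value of $Z_{B,q(a)}$ is the exponential of the risk of $a$. A used bin thus contributes a factor of at least $|Q|^{-d}e^{H_B}$ to $Z$, and an unused bin contributes $1$. Taking logarithms gives
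\begin{equation}\label{eq:risk}
\sum_{B\text{ used}}H_B\le d\ln|Q|\cdot A(L)+\ln Z.
\end{equation}

Now allow advice. Each of the $2^f$ advice strings defines a deterministic algorithm without advice. If this algorithm fails to make a legal move because the string is wrong for the input, we let it use a new bin for every remaining box. The value $Z$ of the actual run is at most the sum of the values of these $2^f$ algorithms, so $\E[Z]\le2^f$. Jensen's inequality gives $\E[\ln Z]\le f\ln2$, and the lemma follows from~\eqref{eq:risk}. For a randomized algorithm, apply this to each outcome of its random bits and average.
\end{proof}

Define the \emph{weight} of a box with pattern $\pi$ as $\prod_i w_{\pi_i}$. A bin with small risks cannot hold much weight.

\begin{lemma}\label{lem:weight}
The boxes in a used bin $B$ have total weight at most $(d+1)^{r-1}(1+2H_B)$.
\end{lemma}
\begin{proof}
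Classify the boxes of $B$ by how many sides of each type they have. There are at most $(d+1)^{r-1}$ classes. Consider a class of $k\ge1$ boxes, all of which have the same weight $W$. For a box $a$ in the class, let $V_a=v_{q(a)_1}\otimes\dots\otimes v_{q(a)_d}$, and let $U=u^{\otimes d}$. These are unit vectors with $\langle V_a,U\rangle\ge\sqrt W$ and $\langle V_{a'},V_a\rangle=h(q(a'),q(a))$. With all sums taken over the class, the Cauchy--Schwarz inequality gives
\[
k^2W\le\Bigl\langle\sum_aV_a,U\Bigr\rangle^2\le\Bigl\|\sum_aV_a\Bigr\|^2
=k+2\sum_a\ \sum_{a'\text{ before }a}h(q(a'),q(a))\le k(1+2H_B).
\]
The last step uses $h\ge0$, so that each inner sum is at most the risk of $a$. Hence the class has weight $kW\le1+2H_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
Every pattern occurs $Nm$ times, so the list has total weight $Nm\beta^d$. Lemmas~\ref{lem:risk} and~\ref{lem:weight} yield
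\[
Nm\beta^d\le(d+1)^{r-1}\bigl((1+2d\ln|Q|)\,\E[A(L)]+2f(n)\ln2\bigr).
\]
If $A$ is $c$-competitive, averaging its guarantee over the random list and using Lemma~\ref{lem:opt} gives $\E[A(L)]\le2cNm+K$. Divide by $Nm$ and let $m$ tend to infinity. As $n=mN^2$ and $f(n)=o(n)$, the terms with $K$ and $f(n)$ vanish, and the claimed bound on $c$ remains.
\end{proof}

\subsection{Lower bound for cubes of announced side $\frac12$}

Our first application uses the estimates from the one-dimensional bound in~\cite{GU}. The algorithm knows the number of boxes, and it knows that all of them are almost the same cube.

\begin{theorem}\label{th:half}
If $\frac12\in\Sigma$, then for every $\delta>0$ and every $d$, no algorithm has a competitive ratio below
\[
\frac{\bigl(1+\frac{\sqrt3}{4}\bigr)^d}{6(d+1)^2}.
\]
\end{theorem}
\begin{proof}
Take $s_1=s_2=\frac12$, $z_1=\frac12+2\varepsilon$ and $z_2=\frac12-2\varepsilon$. Choose $\varepsilon$ so small that this is a row and all its lengths exceed $\frac13$. Sides of type $1$ are \emph{long} and exceed $\frac12$. Sides of type $2$ are \emph{short}.

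A placed side is \emph{left} if its midpoint is at most $\frac12$, and \emph{right} otherwise. Together with the type, this gives four states. We assign them unit vectors in the plane at the following angles, and put $u$ at $45^\circ$.
\[
\begin{array}{c|cccc}
\text{state}&\text{short left}&\text{long left}&\text{long right}&\text{short right}\\\hline
\text{angle}&0^\circ&30^\circ&60^\circ&90^\circ
\end{array}
\]
All inner products are nonnegative. Every left interval has $\frac13$ in its interior, every right interval has $\frac23$, and every long interval has $\frac12$. Thus (b) holds for two left states, for two right states and for two long states. The two short states are orthogonal and satisfy (a).

The remaining pairs consist of a long and a short state on opposite sides. Their inner product is $\cos60^\circ=\frac12$. A long side with drift $g$ and a short side with drift $g'$ have total length $1+g-g'$, so they overlap whenever $g>g'$. This gives (c) for both orders of the pair.

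We may take $w_1=\cos^2 15^\circ=\frac12+\frac{\sqrt3}{4}$ and $w_2=\cos^2 45^\circ=\frac12$. The chart has value $1+\frac{\sqrt3}{4}$, and the result follows from Theorem~\ref{th:general} because $1+2d\ln4\le3(d+1)$.
\end{proof}

In particular, when arbitrary estimates are allowed, the best ratio lies between $\Omega(1.433^d/d^2)$ and $1.692^d$ for every $\delta>0$.

\subsection{Lower bound for every error above the threshold}

In the previous proof, two lengths alone could be too large for a bin. This need not happen in a longer row, where the algorithm can also shift the inner boxes to make room on one side. However, the first box of a row cannot be shifted to the left, and the last one cannot be shifted to the right. Some two neighbors must therefore lean towards each other, and this is enough to obtain a chart of value greater than $1$.

\begin{theorem}\label{th:threshold}
For every $\Sigma$ and every $\delta>\delta^*(\Sigma)$, there is a $\beta>1$ such that, for all sufficiently large $d$, no algorithm has a competitive ratio below $\beta^d$. If $\Sigma$ is finite, $\beta$ can be chosen independently of $\delta$. How large $d$ has to be may depend on both $\Sigma$ and $\delta$.
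\end{theorem}

We first choose a row. By~\eqref{eq:threshold}, there are $s_1,\dots,s_r\in\Sigma$ with $r\ge2$ whose sum $S$ satisfies $|1-1/S|<\delta$. The numbers $\bar s_j=s_j/S$ have sum $1$, and each lies in the interior of the admissible range for $s_j$.

Other combinations of the $\bar s_j$ might also have sum $1$, and we remove them by a perturbation. Below, $\nu$ ranges over the vectors of $r$ nonnegative integers. Choose $y=(y_1,\dots,y_r)$ with sum $1$ and $y_j\ge\bar s_j/2$ such that
\begin{enumerate}
\item[(i)] $y_1,\dots,y_r$ are linearly independent over $\mathbb{Q}$, and
\item[(ii)] $\operatorname{sgn}(\nu\cdot y-1)=\operatorname{sgn}(\nu\cdot\bar s-1)$ whenever $\nu\cdot\bar s\ne1$.
\end{enumerate}
Such a vector exists. Condition (ii) is automatic if $\nu\cdot\bar s>2$, and for the finitely many other $\nu$ it holds in a neighborhood of $\bar s$. Condition (i) excludes only countably many proper affine subspaces of the hyperplane of vectors with sum $1$.

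By (i), the equation $\nu\cdot y=1$ holds only for $\nu=(1,\dots,1)$. Let
\[
\rho=\max\{\nu\cdot y:\nu\cdot y<1\}\in(0,1).
\]
The choice of $y$ and $\rho$ depends only on $s_1,\dots,s_r$.

Now put $z=(1-\lambda)\bar s+\lambda y$, with $\lambda\in(0,1)$ so small that each $z_j$ is in the interior of the admissible range for $s_j$. For every $\nu$ we have
\begin{equation}\label{eq:same}
\operatorname{sgn}(\nu\cdot z-1)=\operatorname{sgn}(\nu\cdot y-1).
\end{equation}
This follows from (ii) if $\nu\cdot\bar s\ne1$, and from $\nu\cdot z-1=\lambda(\nu\cdot y-1)$ otherwise. Let $\zeta=\min_jz_j$. Choose $0<\varepsilon\le\zeta/4$ so small that these data form a row and no $\nu$ satisfies $1<\nu\cdot z\le1+4\varepsilon/\zeta$.

For $T\subseteq[r]$, write $z_T(g)=\sum_{j\in T}z_j(g)$. This function has slope $r-|T|$ if $1\in T$ and slope $-|T|$ otherwise. It is therefore strictly monotone unless $T=\emptyset$ or $T=[r]$.

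Next we define the states. The state of a placed side $(j,g,X)$ whose interval has left endpoint $x$ records
\begin{itemize}
\item the type $j$,
\item the rounded endpoint $\varepsilon\lfloor x/\varepsilon\rfloor$, and
\item for every $T\subseteq[r]\setminus\{j\}$, whether $x$ is smaller than, equal to or larger than $z_T(g)$.
\end{itemize}
Let $Q$ be the finite set of states that occur, and let $x_q$ be the rounded endpoint of a state $q$. Draw an arc $q\to q'$ if
\[
x_q+z_{j(q)}\le x_{q'}+2\varepsilon.
\]
An arc increases the rounded endpoint by at least $2\varepsilon$, so the graph is acyclic. The arc is \emph{tight} if there is a set $T$ with $j(q)\in T$ and $j(q')\notin T$ such that $q$ records $x\ge z_{T\setminus\{j(q)\}}(g)$ and $q'$ records $x\le z_T(g)$.

\begin{lemma}\label{lem:arcs}
If neither $q\to q'$ nor $q'\to q$, then intervals in the states $q$ and $q'$ always overlap. If $q\to q'$ is tight, there is a sign such that they overlap whenever the difference of their drifts has this sign.
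\end{lemma}
\begin{proof}
Let $[x,e]$ and $[x',e']$ be intervals in the states $q$ and $q'$, with drifts $g$ and $g'$. If there is no arc $q\to q'$, then
\[
e>x_q+z_{j(q)}-\varepsilon>x_{q'}+\varepsilon>x'.
\]
If there is no arc $q'\to q$ either, then also $e'>x$, and the intervals overlap.

Now let $q\to q'$ be tight with the set $T$. The arc gives $x<x_q+\varepsilon<x_{q'}\le x'$. Tightness gives $e\ge z_T(g)$ and $x'\le z_T(g')$. The intervals thus overlap whenever $z_T(g)>z_T(g')$. Since $T$ is neither empty nor $[r]$, this inequality holds for one of the two signs of $g'-g$.
\end{proof}

The \emph{length} of a directed path $q_1\to\dots\to q_\ell$ is $y_{j(q_1)}+\dots+y_{j(q_\ell)}$. A single state also counts as a path.

\begin{lemma}\label{lem:paths}
Every path has length at most $1$. Every path without a tight arc has length at most $\rho$.
\end{lemma}
\begin{proof}
Let $\nu$ count the types on a path $q_1\to\dots\to q_\ell$. Since placed sides lie in $[0,1]$, we have $x_{q_1}\ge0$ and $x_{q_\ell}+z_{j(q_\ell)}-\varepsilon<1$. Adding the inequalities of the arcs gives
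\[
\sum_{b=1}^{\ell}\bigl(z_{j(q_b)}-2\varepsilon\bigr)<1.
\]
Each term is at least $\zeta/2$, so $\ell<2/\zeta$ and $\nu\cdot z<1+4\varepsilon/\zeta$. By the choice of $\varepsilon$, this implies $\nu\cdot z\le1$. By~\eqref{eq:same}, the length $\nu\cdot y$ is at most $1$.

If the length exceeds $\rho$, it equals $1$, and the path contains every type exactly once. Let $T_b=\{j(q_1),\dots,j(q_b)\}$ and $T_0=\emptyset$. The state $q_b$ records how $x$ compares with $z_{T_{b-1}}(g)$. For $q_1$ we have $x\ge0=z_{T_0}(g)$. For $q_r$ we have $x\le1-z_{j(q_r)}(g)=z_{T_{r-1}}(g)$. Take the smallest $b\ge2$ for which $q_b$ records $x\le z_{T_{b-1}}(g)$. Then $q_{b-1}$ records $x\ge z_{T_{b-2}}(g)$, so the arc $q_{b-1}\to q_b$ is tight with $T=T_{b-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Let $\alpha(q)$ be the greatest length of a path ending in $q$, and put $I_q=[\alpha(q)-y_{j(q)},\alpha(q)]$. Define $J_q$ in the same way, using only paths without tight arcs. By Lemma~\ref{lem:paths}, we have $I_q\subseteq[0,1]$ and $J_q\subseteq[0,\rho]$. An arc $q\to q'$ implies $\alpha(q')\ge\alpha(q)+y_{j(q')}$, so $I_q$ and $I_{q'}$ do not overlap. If the arc is not tight, $J_q$ and $J_{q'}$ do not overlap either.

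In the space $L^2[0,1]\oplus L^2[0,\rho]$, define the unit vectors
\[
v_q=\frac{(\mathbf 1_{I_q},\mathbf 1_{J_q})}{\sqrt{2y_{j(q)}}},
\qquad
u=\Bigl(\frac{\mathbf 1_{[0,1]}}{\sqrt2},\frac{\mathbf 1_{[0,\rho]}}{\sqrt{2\rho}}\Bigr).
\]
Their inner products are nonnegative. Two states that are not joined by an arc satisfy (b) by Lemma~\ref{lem:arcs}. Two states joined by an arc that is not tight satisfy (a). For a tight arc,
\[
\langle v_q,v_{q'}\rangle=\frac{|J_q\cap J_{q'}|}{2\sqrt{y_{j(q)}y_{j(q')}}}\le\frac12,
\]
and Lemma~\ref{lem:arcs} gives (c) for both orders of the pair. Finally,
\[
\langle v_q,u\rangle=\sqrt{\beta_0\,y_{j(q)}},\qquad\text{where}\quad
\beta_0=\Bigl(\frac{1+\rho^{-1/2}}{2}\Bigr)^2>1.
\]
With $w_j=\beta_0y_j$, we obtain a chart of value $\beta_0$. Neither $r$ nor $Q$ depends on $d$, so Theorem~\ref{th:general} proves the claim for any $\beta\in(1,\beta_0)$.

If $\Sigma$ is finite, the infimum in~\eqref{eq:threshold} is attained, either by the largest sum below $1$ or by the smallest sum that is at least $1$. The same $s_1,\dots,s_r$, and hence the same $\beta_0$, then work for every $\delta>\delta^*(\Sigma)$.
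\end{proof}

\section{The Planned Packing Algorithm for precise estimates}

Below the threshold, an algorithm can prepare for the largest admissible size of every box at no cost. Like \textsc{Planned-Harmonic}~\cite{GU}, our algorithm has a planning phase before the first arrival and an update phase for each box.

\begin{algorithm}[ht]
\caption{\textsc{Planned-Packing}}
\begin{algorithmic}[1]
\Statex \emph{Planning phase}
\State For every box $a$, let $a^+$ have the sides $\min\{(1+\delta)c'_i(a),1\}$
\State Compute an optimal packing of the list $L^+$ of all boxes $a^+$
\Statex \emph{Update phase}
\State Place the current box $a$ inside the space reserved for $a^+$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:plan}
If $\delta<\delta^*(\Sigma)$, then \textsc{Planned-Packing} uses exactly $\OPT(L)$ bins, in every dimension.
\end{theorem}

The proof uses the following known rescaling principle; see~\cite{FS}. We include the short argument.

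\begin{lemma}\label{lem:rescale}
Suppose that a set of boxes fits into one bin, and that each box $a$ is given new side lengths $\ell_1(a),\dots,\ell_d(a)>0$. Assume that, for every coordinate $i$ and every subset $F$ of the boxes,
\[
\sum_{a\in F}c_i(a)\le1\quad\Longrightarrow\quad\sum_{a\in F}\ell_i(a)\le C.
\]
Then the resized boxes fit into $[0,C]^d$.
\end{lemma}
\begin{proof}
Fix a packing. A \emph{chain} in coordinate $i$ is a sequence of boxes whose projections to that coordinate follow each other from left to right without overlapping. Its original lengths sum to at most $1$, so its new lengths sum to at most $C$. Let $\alpha_i(a)$ be the greatest new length of a chain ending in $a$, and give $a$ the interval $[\alpha_i(a)-\ell_i(a),\alpha_i(a)]\subseteq[0,C]$. If $a$ was to the left of $a'$ in coordinate $i$, then $\alpha_i(a')\ge\alpha_i(a)+\ell_i(a')$. Any two boxes therefore remain separated in a coordinate that separated them before.
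\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:plan}]
Consider at least two sides whose actual lengths sum to at most $1$, and let $S$ be the sum of their estimates. Then $(1-\delta)S\le1$, that is, $1/S\ge1-\delta$. Since $|1-1/S|>\delta$, it follows that $1/S>1+\delta$. The enlarged lengths thus sum to less than $1$. A single enlarged side has length at most $1$ by definition.

We can therefore apply Lemma~\ref{lem:rescale} with $C=1$ to every bin of an optimal packing of $L$. This gives $\OPT(L^+)\le\OPT(L)$. The algorithm packs $L$ into $\OPT(L^+)$ bins, so its packing is optimal.
\end{proof}

Theorems~\ref{th:threshold} and~\ref{th:plan}, together with the upper bound of $1.692^d$ from~\cite{CV,ES}, establish the threshold. The best competitive ratio is $1$ for $\delta<\delta^*(\Sigma)$ and $2^{\Theta(d)}$ for $\delta>\delta^*(\Sigma)$.

\section{Algorithm for short and long Sides}

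We now compare the lower bounds with a two-class version of the harmonic approach of~\cite{CV,ES}. The algorithm $\textsc{Grid}_k$ calls a side \emph{short} if its actual length is at most $\frac1k$, and \emph{long} otherwise. It does not read the estimates.

\begin{algorithm}[ht]
\caption{$\textsc{Grid}_k$}
\begin{algorithmic}[1]
\State $D\gets$ the set of coordinates in which the current box $a$ is short
\If{no bin of class $D$ has an empty cell}
\State Open a bin of class $D$ and cut it into $k$ equal parts along each coordinate in $D$
\EndIf
\State Place $a$ into an empty cell of a bin of class $D$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:gridhalf}
For $\Sigma=\{\frac12\}$ and $\delta<\frac13$, the algorithm $\textsc{Grid}_2$ is $(\frac32)^d$-competitive.
\end{theorem}

For thinner sides, the base achieved by this algorithm is best possible.

\begin{theorem}\label{th:tight}
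Let $\Sigma=\{s,1-s\}$ with $0<s<\frac14$, and let $k=\lceil1/s\rceil-1$. There is a $\delta_0>0$, depending only on $s$, such that $\textsc{Grid}_k$ is $(1+\frac1k)^d$-competitive for all $\delta\le\delta_0$. For every $\delta>0$, no algorithm has a competitive ratio below
\[
\frac{(1+\frac1k)^d}{2(d+1)(1+2d\ln(k+1))}.
\]
\end{theorem}

Both upper bounds follow from one observation. Give a short side the weight $\frac1k$ and a long side the weight $1$.

\begin{lemma}\label{lem:grid}
If any sides of total length at most $1$ have total weight at most $1+\frac1k$, then $\textsc{Grid}_k$ uses at most $(1+\frac1k)^d\,\OPT(L)+2^d$ bins.
\end{lemma}
\begin{proof}
Let the weight of a box be the product of the weights of its sides. A bin of class $D$ has $k^{|D|}$ cells, and its boxes have weight $k^{-|D|}$. Apart from at most one bin per class, every bin of the algorithm thus holds weight $1$.

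Apply Lemma~\ref{lem:rescale} to a bin of an optimal packing, with the weights of the sides as new lengths and $C=1+\frac1k$. Comparing volumes shows that this bin holds weight at most $(1+\frac1k)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gridhalf}]
All lengths exceed $\frac13$. A collection of total length at most $1$ has at most two sides, and at most one of them is long. Its weight is at most $\frac32$, so Lemma~\ref{lem:grid} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tight}]
We have $k\ge4$ and $\frac1{k+1}\le s<\frac1k$. For all sufficiently small $\delta$,
\[
(1+\delta)s\le\tfrac1k,\qquad(1-\delta)(1-s)>\tfrac12,\qquad(1-\delta)(1+s)>1,\qquad(1-\delta)(k+2)s>1.
\]
The first two inequalities show that exactly the sides announced as $s$ are short, and that two long sides do not fit together. By the third, a long side fits with at most one short side. By the fourth, at most $k+1$ short sides fit together. The total weight is at most $1+\frac1k$ in every case, and Lemma~\ref{lem:grid} gives the upper bound.

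For the lower bound, let $\delta>0$ be arbitrary. Take $s_1=1-s$, $s_2=s$, $z_1=1-s-2\varepsilon$ and $z_2=s+2\varepsilon$. Choose $\varepsilon$ so small that this is a row and all sides of type $1$ exceed $\frac12$.

All placed sides of type $1$ form a single state $0$. A side of type $2$ is longer than $\frac1{k+1}$, so its interior contains a point $\frac{b}{k+1}$ with $b\in[k]$. Its state is the smallest such $b$. Let $v_1,\dots,v_k$ be the standard basis of $\mathbb{R}^k$, and put
\[
v_0=u=\frac{(1,\dots,1)}{\sqrt k}.
\]
Equal states satisfy (b), and distinct states in $[k]$ satisfy (a). For $b\in[k]$ we have $\langle v_0,v_b\rangle=1/\sqrt k\le\frac12$. Sides of types $1$ and $2$ with drifts $g$ and $g'$ have total length $1+g-g'$, so they overlap whenever $g>g'$. Hence the remaining pairs satisfy (c).

With $w_1=1$ and $w_2=\frac1k$, this is a chart with $k+1$ states and value $1+\frac1k$. Theorem~\ref{th:general} completes the proof.
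\end{proof}

For instance, if every side is announced as $\frac15$ or $\frac45$, the best ratio for small $\delta>0$ is $(\frac54)^d$ up to a factor $O(d^2)$. On these instances, estimates, randomization and sublinear advice together gain at most a polynomial factor over $\textsc{Grid}_4$.

\section{Final Remarks and Open Questions}

In high dimensions, the value of size estimates depends on a one-dimensional question: do they tell us which rows fit? Below the threshold they do, and an optimal packing can be planned in advance. Above it, a single undecided row forces an exponential loss. We have not classified the case $\delta=\delta^*(\Sigma)$.

The exact base remains open in general. For cubes of announced side $\frac12$ and $0<\delta<\frac13$, it lies between $1+\frac{\sqrt3}{4}$ and $\frac32$. It would be interesting to know whether some algorithm attains the smaller value. Our bounds also lose polynomial factors, and the bound of Theorem~\ref{th:half} exceeds $1$ only from $d=23$ on. Two and three dimensions therefore call for different arguments.

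The lower bounds use that boxes are not rotated and that a position is fixed before the next box is seen. They also use side lengths whose precision grows with the length of the list. One may ask which parts of the threshold survive with rotations, with rearrangements inside a bin, or with a fixed precision.

Finally, sublinear advice does not help against our instances, while the $d$ signs of each box describe them completely. Determining how the ratio falls as the advice grows from a constant to $d$ bits per box would further connect the models of estimates and advice.

\end{document}
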